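# A short proof of the convergence rate of wavelet thresholding for spectral densities of sub-Gaussian linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Zhang (2019) showed that hard thresholding of the wavelet coefficients of the periodogram estimates a spectral density with mean integrated squared error of order $(\ln n/n)^{2s/(2s+1)}$ over Besov balls $B^s_{p,q}(M)$, $s>1/p$. Their setting is a linear process with i.i.d. sub-Gaussian innovations, filter tails of order $m^{-a}$ with $a>1$, and a bounded spectral density. The wavelet has a Fourier decay condition, the finest resolution is $n^{1-\tau}$ with $\tau$ small, and the threshold constant is sufficiently large. We give a short, self-contained proof for both their theoretical and their data-driven thresholds. It rests on one Laplace transform bound and one pointwise inequality for thresholding. No Bartlett approximation, asymptotic variance formula or consistency of the pilot estimator is needed. Once the threshold constant is large relative to the floor built into the thresholds, the pilot may have any integrable kernel and any bandwidth.

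**Short title:** Wavelet thresholding of the periodogram

**2010 Mathematics Subject Classification:** Primary: 62M10; Secondary: 62G05, 62G20, 62M15

**Keywords:** Besov spaces; linear processes; periodogram; quadratic forms; random thresholds.

## 1 Introduction

The periodogram of a stationary time series must be smoothed before it gives a consistent estimate of the spectral density. Linear smoothers do this well when the density is equally regular everywhere, but they lose efficiency when it has narrow peaks. Wavelet thresholding, introduced for regression by Donoho and Johnstone (1994), adjusts to such local features. Neumann (1996) applied it to the periodogram under cumulant conditions, and Fryzlewicz et al. (2008) proposed thresholds built from local averages of the periodogram.

Li and Zhang (2019) treated linear processes with sub-Gaussian innovations, under the assumptions recalled in Section 2. Their proof takes fourteen lemmas. It approximates each empirical coefficient by a Toeplitz form in the innovations, bounds all moments of two remainders, and applies the Hanson–Wright inequality. It then computes the asymptotic variance, splits the coefficients by variance and by resolution, and shows that the estimated thresholds are close to the theoretical ones. We know of no other proof of their theorems.

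Two observations remove most of this work. First, each empirical coefficient, mean correction included, is exactly a quadratic form in the innovations, so no approximation is required. Second, a threshold does not have to be accurate. It should not be too small, and the floor in its definition ensures this. It should not be too large, and by Jensen's inequality a bound on its second moment is enough. The theoretical and data-driven estimators are therefore covered by the same lemma.

Several ingredients come from earlier work.

- Direct norm bounds for the quadratic form were used for Gaussian series by Comte (2001) and Bigot et al. (2009), and for sub-Gaussian linear processes by Sun et al. (2018) and Lamperski (2023).
- Lemma 5.1 is a form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013) with the variance as leading term; see Bellec (2019) for a related refinement. Its proof uses the Gaussian replacement argument of Ziemann (2025).
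- Lemma 5.3 and the pointwise inequality (5.6) are standard in wavelet theory; compare Donoho and Johnstone (1994) and Delyon and Juditsky (1996).
- Risk bounds in which random thresholds enter through their expected squares appear in Reynaud-Bouret and Rivoirard (2010).

Our contribution is the short route from these ideas to the theorems of Li and Zhang. Every estimate that we use is proved below.

Section 2 describes the model and the estimators, and Section 3 states the two theorems. Section 4 discusses the tuning constants. Section 5 contains the proofs.

## 2 Preliminaries

The assumptions and estimators in this section are those of Li and Zhang (2019). We write $\Pi=[-\pi,\pi]$. Integrals without limits and norms of functions are taken over $\Pi$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

### 2.1 Linear processes

We observe $X=(X_1,\dots,X_n)^T$, where
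$$X_t=\sum_{i\ge0}\varphi_iZ_{t-i}\tag{2.1}$$
and the $Z_t$ are i.i.d. with mean zero and variance one. The autocovariance is $r(h)=\sum_i\varphi_i\varphi_{i+|h|}$, and the spectral density is $f(w)=(2\pi)^{-1}\sum_h r(h)\cos(hw)$.

**A1:** $\sum_{i\ge m}|\varphi_i|\le a_0m^{-a}$ for all $m\ge1$, where $a>1$.

**A2:** $E e^{yZ_1}\le e^{b^2y^2/2}$ for all real $y$.

Since $EZ_1^2=1$, we have $b\ge1$. Let $G$ be an independent standard normal variable. Applying A2 conditionally on $G$ gives
$$Ee^{Z_1^2/(4b^2)}=Ee^{Z_1G/(\sqrt2\,b)}\le Ee^{G^2/4}=\sqrt2.\tag{2.2}$$

### 2.2 Wavelets

Let $\psi$ be the mother wavelet of an orthonormal multiresolution analysis, and put
$$\Psi_{jk}(w)=(2\pi)^{-1/2}\sum_{m\in\mathbb Z}2^{j/2}\psi\Big(2^j\Big(\frac w{2\pi}+m\Big)-k\Big),\qquad j\ge0,\quad 0\le k<2^j.$$
Together with $\Phi_{00}=(2\pi)^{-1/2}$, these functions form an orthonormal basis of $L^2(\Pi)$. The coefficients of $f$ are $\alpha_{00}=\int\Phi_{00}f$ and $\beta_{jk}=\int\Psi_{jk}f$. Let $\hat\psi(w)=(2\pi)^{-1/2}\int_{\mathbb R}\psi(x)e^{-\mathbf iwx}dx$.

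**A3:** $|\hat\psi(w)|\le\gamma_0(1+|w|)^{-\gamma}$, where $\gamma>1$.

The $h$-th Fourier coefficient of $\Psi_{jk}$ has modulus $2^{-j/2}|\hat\psi(2\pi h2^{-j})|$. Summing over $h$ gives
$$\|\Psi_{jk}\|_\infty\le C2^{j/2}.\tag{2.3}$$

### 2.3 Spectral density function spaces

Fix $1\le p,q\le\infty$, $s>1/p$ and $M>0$. The ball $B^s_{p,q}(M)$ is defined by the wavelet sequence norm, which is equivalent to the usual Besov norm when $\psi$ is $r$-regular with $r>s$ (Meyer, 1992). We use only that its members satisfy
$$\|\beta_{j\cdot}\|_{\ell^p}\le M2^{-j(s+1/2-1/p)},\qquad j\ge0.\tag{2.4}$$

**A4:** $s\ge\tau_0$, where $0<\tau_0\le1/4$ is fixed.

**A5:** $0<\tau_1\le f\le\tau_2$.

The normalization $\tau_0\le1/4$ is also made by Li and Zhang, in their Section 2.4 and Lemma 5.7. The supremum over $f\in B^s_{p,q}(M)$ is taken over processes (2.1) that satisfy A1, A2 and A5 with fixed constants. The letter $C$ denotes a constant that does not depend on $n$, $j$, $k$ or the process in this class. Statements made for large $n$ are uniform in the same sense.

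By A1, $\sum_i i|\varphi_i|\le C$. By A5, $\varphi_0^2\le r(0)\le2\pi\tau_2$. Hence
$$\sum_h|h||r(h)|\le2\sum_i|\varphi_i|\sum_l l|\varphi_l|\le C.\tag{2.5}$$

### 2.4 Wavelet-based estimators

The periodograms with and without mean correction are
$$I_n(w)=\frac1{2\pi n}\Big|\sum_{t=1}^n(X_t-\bar X)e^{\mathbf itw}\Big|^2,\qquad I_{n,X}(w)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{\mathbf itw}\Big|^2.$$
Put $\hat\alpha_{00}=\int\Phi_{00}I_n$ and $\hat\beta_{jk}=\int\Psi_{jk}I_n$. Expanding $I_n$ in sample autocovariances shows that these are the coefficients (2.8) and (2.11) of Li and Zhang.

Let $n\ge3$ and $0<\tau\le2\tau_0/(2\tau_0+1)$, so that $\tau\le1/3$. Let $j_0$ and $j_1$ be the largest integers with $2^{j_0}\le\ln n$ and $2^{j_1}\le n^{1-\tau}$, and set $\Lambda=\{(j,k):j_0\le j\le j_1,\ 0\le k<2^j\}$. For thresholds $\theta=(\theta_{jk})$, define
$$\hat f_\theta=\hat\alpha_{00}\Phi_{00}+\sum_{j<j_0}\sum_k\hat\beta_{jk}\Psi_{jk}+\sum_{\Lambda}\hat\beta_{jk}\mathbf 1(|\hat\beta_{jk}|>\theta_{jk})\Psi_{jk}.$$
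The theoretical estimator $\bar f$ and the data-driven estimator $\hat f$ use, respectively, the thresholds
$$\delta_{jk}^2=K_1\ln(\#\Lambda)\,(\sigma_{jk}^2\vee\delta_0n^{-1}),\qquad\hat\delta_{jk}^2=K_1\ln(\#\Lambda)\,(\hat\sigma_{jk}^2\vee\delta_0n^{-1}).$$
Here $K_1,\delta_0>0$ are constants, $\sigma_{jk}^2=\operatorname{Var}(\hat\beta_{jk})$, and
$$\hat\sigma_{jk}^2=\frac\pi n\int[\Psi_{jk}(w)+\Psi_{jk}(-w)]^2\tilde f^2(w)\,dw,\tag{2.6}$$
where $\tilde f$ is the pilot estimator (3.1) below.

## 3 Main results and discussions

We begin with the theoretical thresholds.

**Theorem 3.1** *Assume A1–A5. Let $\delta_0>0$ and $K_1\ge648b^8$. Then, for all $n\ge3$,*
$$\sup_{f\in B^s_{p,q}(M)}E\int(\bar f-f)^2\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+1)}.$$

The pilot estimator is
$$\tilde f(w)=\frac1{h_n}\int_{-\pi}^{\pi}K\Big(\frac{w-\lambda}{h_n}\Big)I_{n,X}(\lambda)\,d\lambda.\tag{3.1}$$
We also allow its *periodic version*, in which $\lambda$ ranges over $\mathbb R$. Li and Zhang impose the following condition.

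**A6:** $K$ is continuously differentiable with compact support, $\int_{\mathbb R}K=1$, and $h_n$ is a constant multiple of $n^{-d}$ with $0<d<(1-\tau)/2$.

**Theorem 3.2** *Assume A1–A5. Let $K$ be integrable and $h_n>0$; in particular, A6 suffices. Let $\delta_0>0$ and $K_1\ge648b^8(1\vee C_0/\delta_0)$, where the constant $C_0$ of Lemma 5.2 depends only on $b$ and $\tau_2$. Then, for all $n\ge3$,*
$$\sup_{f\in B^s_{p,q}(M)}E\int(\hat f-f)^2\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+1)}.$$

**Remark 3.1** These statements contain Theorems 3.1 and 3.2 of Li and Zhang, who fix a small $\delta_0$ and then take $K_1$ sufficiently large. Neither proof uses the lower bound in A5. The only property of the pilot used in Theorem 3.2 is $\sup_wE\tilde f^2(w)\le C$, which even the unsmoothed periodogram has.

## 4 Implementation and the choice of constants

The estimators are unchanged, so we refer to Li and Zhang for simulations. We have not optimized the numerical constants, and they are not meant as practical values.

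In practice one would like to make the floor $\delta_0$ negligible without increasing $K_1$. Theorem 3.1 already allows this. The following supplement, which is not used in proving either theorem, allows it for $\hat f$ as well.

**Proposition 4.1** *Assume A1–A6, and suppose that either the periodic version of (3.1) is used or $K\ge0$. If $K_1\ge648b^8\{1\vee4C_0/(\pi\tau_1^2)\}$, then the conclusion of Theorem 3.2 holds for every fixed $\delta_0>0$.*

Li and Zhang's argument uses consistency of $\tilde f$ uniformly up to $\pm\pi$, so it implicitly requires the periodic version. Without periodization, an even kernel gives $E\tilde f(\pi)\to f(\pi)/2$. For a sign-changing kernel that is not periodized, we claim only Theorem 3.2, in which $K_1$ depends on $\delta_0$.

## 5 Proofs

Write $\varepsilon_{jk}=\hat\beta_{jk}-\beta_{jk}$ and $v_{jk}=\sigma_{jk}^2\vee\delta_0n^{-1}$. By orthonormality,
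$$\int(\hat f_\theta-f)^2=(\hat\alpha_{00}-\alpha_{00})^2+\sum_{j<j_0}\sum_k\varepsilon_{jk}^2+\sum_\Lambda\big[\hat\beta_{jk}\mathbf 1(|\hat\beta_{jk}|>\theta_{jk})-\beta_{jk}\big]^2+\sum_{j>j_1}\sum_k\beta_{jk}^2.\tag{5.1}$$
Lemmas 5.1 and 5.2 control the errors $\varepsilon_{jk}$, and Lemma 5.3 controls the coefficients $\beta_{jk}$. Lemma 5.4 combines these estimates for general thresholds.

**Lemma 5.1** *Let $Z$ be a finite vector of distinct innovations, $A=(a_{il})$ a real symmetric matrix, and $Q=Z^TAZ$. Then $\operatorname{Var}Q\le C\|A\|_{HS}^2$. If $\|A\|\le1/(16b^2)$, then*
$$\ln Ee^{Q-EQ}\le2b^4\operatorname{Var}Q+C\|A\|\,\|A\|_{HS}^2.$$
*Here $C$ depends only on $b$.*

**Proof:** Let $A_0$ be $A$ with its diagonal set to zero, and let $Y_i=Z_i^2-1$. Then $Q-EQ=U+D$, where $U=Z^TA_0Z$ and $D=\sum_ia_{ii}Y_i$. These two variables are uncorrelated, with $\operatorname{Var}U=2\|A_0\|_{HS}^2$ and $\operatorname{Var}D=EY_1^2\sum_ia_{ii}^2$. Together with (2.2), this gives the first claim.

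The variable $U$ is affine in each $Z_i$ separately, and A2 says that $Ee^{yZ_i}\le Ee^{ybG_i}$ for independent standard normal $G_i$. Replacing the $Z_i$ by $bG_i$ one at a time therefore cannot decrease $Ee^{2U}$. The eigenvalues $\mu_i$ of $A_0$ sum to zero and satisfy $|\mu_i|\le2\|A\|\le1/(8b^2)$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\ln Ee^{2U}\le\ln Ee^{2b^2G^TA_0G}=-\tfrac12\sum_i\ln(1-4b^2\mu_i)\le8b^4\|A_0\|_{HS}^2=4b^4\operatorname{Var}U.$$

For the diagonal part, apply $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ with $y=2a_{ii}Y_i$. We have $|2a_{ii}|\le1/(8b^2)$, and $E|Y_1|^3e^{|Y_1|/(8b^2)}\le C$ by (2.2). Thus
$$\ln Ee^{2D}\le2\operatorname{Var}D+C\sum_i|a_{ii}|^3\le2\operatorname{Var}D+C\|A\|\,\|A\|_{HS}^2.$$
The Cauchy–Schwarz inequality and $b\ge1$ finish the proof. ∎

**Lemma 5.2** *Let $I$ be $I_n$ or $I_{n,X}$. For a bounded real function $g$ on $\Pi$, put $S(g)=\int g(I-f)$. Then*
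$$|ES(g)|\le C\|g\|_\infty/n,\qquad\operatorname{Var}S(g)\le C_0\|g\|_2^2/n,\tag{5.2}$$
*where $C_0$ depends only on $b$ and $\tau_2$. If $\|g\|_\infty\le n/(32\pi b^2\tau_2)$, then*
$$\ln Ee^{S(g)}\le2b^4\operatorname{Var}S(g)+C\,\frac{\|g\|_\infty}n\Big(1+\frac{\|g\|_2^2}n\Big).\tag{5.3}$$

**Proof:** Let $c_h=(2\pi)^{-1}\int g(w)\cos(hw)\,dw$ and $T=(c_{t-l})_{t,l\le n}$. For $x\in\mathbb R^n$,
$$x^TTx=\frac1{2\pi}\int g(w)\Big|\sum_tx_te^{\mathbf itw}\Big|^2dw.$$
Hence $\|T\|\le\|g\|_\infty$, and Bessel's inequality gives $\|T\|_{HS}^2\le n\|g\|_2^2$. The same identity with $g=2\pi f$ shows that $\Sigma=\operatorname{Cov}(X)$ has $\|\Sigma\|\le2\pi\tau_2$. It also shows that
$$\int gI=n^{-1}X^THTHX,\qquad H=\mathrm{Id}-uu^T,$$
where $u=n^{-1/2}(1,\dots,1)^T$ for $I_n$ and $u=0$ for $I_{n,X}$. In both cases $\|H\|\le1$.

Taking expectations,
$$nE\int gI=\sum_{|h|<n}(n-|h|)c_hr(h)-2u^TT\Sigma u+(u^TTu)(u^T\Sigma u).$$
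Since $\int gf=\sum_hc_hr(h)$ and $|c_h|\le\|g\|_\infty$, we obtain
$$n|ES(g)|\le\|g\|_\infty\Big(\sum_h|h||r(h)|+3\|\Sigma\|\Big).$$
The first bound in (5.2) now follows from (2.5).

Let $X^{(m)}=B(Z_{-m},\dots,Z_n)^T$ be obtained from $X$ by deleting the innovations before time $-m$. The deleted part is independent of the rest, so $BB^T\preceq\Sigma$ and $\|B\|^2\le2\pi\tau_2$. With $X^{(m)}$ in place of $X$, the integral $\int gI$ is the quadratic form in the innovations with matrix $A=n^{-1}B^THTHB$, and
$$\|A\|\le2\pi\tau_2\|g\|_\infty/n,\qquad\|A\|_{HS}^2\le(2\pi\tau_2)^2\|g\|_2^2/n.$$
Apply Lemma 5.1 and let $m\to\infty$. As $\sum_i|\varphi_i|<\infty$, we have $X^{(m)}\to X$ almost surely and in $L^4$. The means and variances of the forms therefore converge, and Fatou's lemma applies to their exponentials. This gives the variance bound and, after adding $ES(g)$, also (5.3). ∎

**Lemma 5.3** *For $f\in B^s_{p,q}(M)$ and $0<x\le1$,*
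$$\sum_{j,k}(\beta_{jk}^2\wedge x)\le Cx^{2s/(2s+1)},\qquad\sum_{j>j_1}\sum_k\beta_{jk}^2\le Cn^{-2s/(2s+1)}.$$

**Proof:** Put $\rho=p\wedge2$ and $s'=s+1/2-1/\rho>0$. By (2.4), and by Hölder's inequality when $p>2$,
$$\|\beta_{j\cdot}\|_{\ell^2}\le\|\beta_{j\cdot}\|_{\ell^\rho}\le M2^{-js'}.$$
Since $\beta^2\wedge x\le|\beta|^\rho x^{1-\rho/2}$, level $j$ contributes to the first sum at most the smaller of $2^jx$ and $M^\rho2^{-j\rho s'}x^{1-\rho/2}$. Use the former when $2^j\le x^{-1/(2s+1)}$ and the latter otherwise. Both geometric series are at most $Cx^{2s/(2s+1)}$.

The second sum is at most $Cn^{-2s'(1-\tau)}$, so we need $s'(2s+1)(1-\tau)\ge s$. If $p\ge2$, then $s'=s$ and $1-\tau\ge1/(2\tau_0+1)\ge1/(2s+1)$. If $p<2$, then $s'\ge1/2$ and $s'\ge s-1/2$, whence $s'\ge s/2$. In this case $s'(2s+1)\ge3s/2$, and $1-\tau\ge2/3$ gives the claim. ∎

**Lemma 5.4** *Let $\theta_{jk}\ge0$ be thresholds, which may depend on the data in any way. Suppose that, for large $n$ and all $(j,k)\in\Lambda$,*
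$$\text{(a)}\quad E\theta_{jk}^2\le C\,\frac{\ln n}n,\qquad\qquad\text{(b)}\quad P\big(\theta_{jk}^2<324b^8v_{jk}\ln n\big)\le\frac Cn.$$
*Then $E\int(\hat f_\theta-f)^2\le C(\ln n/n)^{2s/(2s+1)}$ for all $n\ge3$, uniformly over $B^s_{p,q}(M)$.*

**Proof:** By (2.3) and (5.2), for $j\le j_1$,
$$E(\hat\alpha_{00}-\alpha_{00})^2\le C/n,\qquad E\varepsilon_{jk}^2\le C/n,\qquad v_{jk}\le(C_0\vee\delta_0)/n.\tag{5.4}$$
The first two terms of (5.1) involve $2^{j_0}\le\ln n$ coefficients, so they contribute at most $C\ln n/n$ in expectation. The last term is covered by Lemma 5.3. Each summand of the third term is at most $\varepsilon_{jk}^2+\beta_{jk}^2$. Thus the risk is uniformly bounded for each fixed $n$, and we may take $n$ large.

Fix $(j,k)\in\Lambda$ and drop the subscripts. Put $\xi=\varepsilon/\sqrt v$ and $\ell=\sqrt{\ln n}$. Apply (5.3), with $I=I_n$, to $g=\pm(1+\ell)\Psi_{jk}/\sqrt v$. Then $S(g)=\pm(1+\ell)\xi$. By (2.3) and $v\ge\sigma^2\vee\delta_0n^{-1}$,
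$$\operatorname{Var}S(g)\le4\ell^2,\qquad\|g\|_\infty/n\le C\ell n^{-\tau/2},\qquad\|g\|_2^2/n\le C\ell^2.$$
For large $n$ the condition of (5.3) holds and its last term is at most $1$, so $Ee^{(1+\ell)|\xi|}\le6n^{8b^4}$. Since $\xi^2\le e^{|\xi|}$,
$$E\big[\xi^2\mathbf 1(|\xi|>9b^4\ell)\big]\le n^{-9b^4}Ee^{(1+\ell)|\xi|}\le6/n.\tag{5.5}$$

Next, we have the pointwise inequality
$$\big[\hat\beta\mathbf 1(|\hat\beta|>\theta)-\beta\big]^2\le9(\beta^2\wedge\theta^2)+9\varepsilon^2\mathbf 1(|\varepsilon|>\theta/2).\tag{5.6}$$
Indeed, if $|\hat\beta|>\theta$, the error is $|\varepsilon|$, and either $|\varepsilon|>\theta/2$ or $|\varepsilon|\le\theta/2<|\beta|$. If $|\hat\beta|\le\theta$, the error is $|\beta|\le\theta+|\varepsilon|$. This is at most $3|\varepsilon|$ when $|\varepsilon|>\theta/2$, and at most $3\theta/2$ otherwise.

For the first term on the right of (5.6), Jensen's inequality and (a) give
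$$E(\beta^2\wedge\theta^2)\le\beta^2\wedge E\theta^2\le C\Big(\beta^2\wedge\frac{\ln n}n\Big).$$
By Lemma 5.3, these bounds sum to at most $C(\ln n/n)^{2s/(2s+1)}$.

For the second term, note that $|\varepsilon|>\theta/2$ and $|\xi|\le9b^4\ell$ together force the event in (b). Hence (5.4), (5.5) and (b) give
$$E\big[\varepsilon^2\mathbf 1(|\varepsilon|>\theta/2)\big]\le v\Big(\frac6n+81b^8\ell^2\,\frac Cn\Big)\le C\,\frac{\ln n}{n^2}.$$
Since $\#\Lambda\le2n$, these bounds sum to at most $C\ln n/n$. ∎

It remains to check (a) and (b). We use that $\tfrac12\ln n\le\ln(\#\Lambda)\le2\ln n$ for large $n$.

**Proof of Theorem 3.1.** We have $\delta_{jk}^2=K_1\ln(\#\Lambda)v_{jk}$. Condition (a) follows from (5.4). The event in (b) is empty because $K_1\ge648b^8$. ∎

**Proof of Theorem 3.2.** By the floor, the choice of $K_1$ and (5.4),
$$\hat\delta_{jk}^2\ge\frac{K_1\delta_0\ln n}{2n}\ge324b^8v_{jk}\ln n,$$
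so the event in (b) is again empty.

For (a), consider the real and imaginary parts of $(2\pi n)^{-1/2}\sum_tX_te^{\mathbf it\lambda}$. Each has the form $\sum_ic_iZ_i$, with $\sum_ic_i^2\le\|\Sigma\|/(2\pi)\le\tau_2$. Its fourth moment is therefore at most $(3+EZ_1^4)\tau_2^2$, and so $\sup_\lambda EI_{n,X}^2(\lambda)\le C$. Minkowski's integral inequality gives, for either version of (3.1),
$$\sup_wE\tilde f^2(w)\le C\Big(\int_{\mathbb R}|K|\Big)^2.$$
Since $\int[\Psi_{jk}(w)+\Psi_{jk}(-w)]^2dw\le4$, it follows from (2.6) that $E\hat\sigma_{jk}^2\le C/n$. This proves (a). ∎

Both theorems are now proved. We finish with the supplement from Section 4.

**Proof of Proposition 4.1.** Condition (a) has just been verified. For (b), it suffices to show that $\hat\sigma_{jk}^2\ge\pi\tau_1^2\sigma_{jk}^2/(4C_0)$ outside an event of probability $C/n$.

Let $\eta$ be the even part of $\Psi_{jk}$, and let $\nu=\|\eta\|_2^2$. As $I_n$ is even, $\hat\beta_{jk}=\int\eta I_n$, and (5.2) gives $\sigma_{jk}^2\le C_0\nu/n$. We may assume $\nu>0$. Then $\omega=\eta^2/\nu$ is an even probability density, and Jensen's inequality yields
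$$\hat\sigma_{jk}^2\ge\frac{4\pi\nu}n\Big(\int\omega\tilde f\Big)^2=\frac{4\pi\nu}n\Big(\int gI_{n,X}\Big)^2,\qquad g(\lambda)=\int\omega(w)K_n(w-\lambda)\,dw.$$
Here $K_n=h_n^{-1}K(\cdot/h_n)$, periodized in the periodic version. In both cases $\|g\|_\infty\le C/h_n$.

We claim that $\int gf\ge\tau_1/2$ for large $n$. In the periodic version,
$$\int gf=\int\omega(w)\int_{\mathbb R}K(x)f(w-h_nx)\,dx\,dw\ge\tau_1-Ch_n,$$
because $|f'|\le C$ by (2.5). In the other case $K\ge0$. For large $n$, the function $m(w)=\int K_n(w-\lambda)\,d\lambda$ then satisfies $m(w)+m(-w)\ge\int_{-\pi/h_n}^{\pi/h_n}K=1$ on $\Pi$. As $\omega$ is even, $\int gf\ge\tau_1\int\omega m\ge\tau_1/2$. This proves the claim.

Apply Lemma 5.2, with $I=I_{n,X}$, to $-\sqrt n\,h_ng$, whose sup norm is at most $C\sqrt n$. It gives $E\exp\{-\sqrt n\,h_nS(g)\}\le C$ for large $n$. Since $d<1/2$, Markov's inequality yields
$$P\big(S(g)<-\tau_1/4\big)\le C\exp(-\tau_1\sqrt n\,h_n/4)\le C/n.$$
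Outside this event $\int gI_{n,X}\ge\tau_1/4$, so $\hat\sigma_{jk}^2\ge\pi\tau_1^2\nu/(4n)\ge\pi\tau_1^2\sigma_{jk}^2/(4C_0)$. ∎

## REFERENCES

Bellec, P. C. (2019). Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736.

Bigot, J., Biscay Lirio, R. J., Loubes, J.-M. and Muñiz Alvarez, L. (2009). Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026.

Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* **7**, 267–298.

Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Fryzlewicz, P., Nason, G. P. and von Sachs, R. (2008). A wavelet-Fisz approach to spectrum estimation. *J. Time Ser. Anal.* **29**, 868–880.

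Lamperski, A. (2023). Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators. arXiv:2303.11908.

Li, L. and Zhang, B. (2019). Nonlinear wavelet-based estimation to spectral density for stationary non-Gaussian linear processes. Manuscript dated October 4, 2019.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press, Cambridge.

Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* **17**, 601–633.

Reynaud-Bouret, P. and Rivoirard, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electron. J. Stat.* **4**, 172–238.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82, 1–9.

Sun, Y., Li, Y., Kuceyeski, A. and Basu, S. (2018). Large spectral density matrix estimation by thresholding. arXiv:1812.00532.

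Ziemann, I. (2025). An elementary proof of the Hanson-Wright inequality. arXiv:2509.00881.
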